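# Rehearsed Tree Search: Removing the Bias of Posterior-Adaptive Expansion in Policy-Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy tree search finds rare high-return trajectories by choosing where to branch after seeing outcomes. That choice biases the branch-weighted policy gradient, and existing work bounds the bias or corrects it approximately. We remove it exactly for every *local* search, a class that contains OPTS, best-first search and UCT. Given such a search as a black box with a budget of $B$ rollouts and horizon $H$, Rehearsed Tree Search builds a tree with $O(B)$ expected leaves, using $O(B^4H^2)$ expected auxiliary rollouts. For every environment and every critic, uniform branch weights on this tree are unbiased. Their variance is at most the Cramér–Rao bound of the original search. Thus, whenever the search covers the rewarded trajectories, the gradient can be estimated at polynomial cost, however rare those trajectories are. Two lower bounds delimit the result. Without auxiliary rollouts, finding even the sign of the gradient can require $2^{\Omega(H^{1/3})}$ OPTS trees, despite good coverage. Without locality, the reduction is impossible, already for beam search of width three.

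## 1 Introduction

A policy-gradient estimate receives no signal from a trajectory that was never sampled. If success has probability $J$, independent sampling needs about $1/J$ rollouts to see it once. A search that returns to visited states and draws new suffixes can need exponentially fewer.

Lu et al. [1] ask how to learn from the resulting tree. Their Branch Aggregation Lemma shows that branch-weighted statistics are unbiased when branching is *prefix-measurable*, that is, decided before the outgoing transitions are drawn. Their search, OPTS, branches in hindsight and breaks this condition. They describe a trade-off between coverage and bias, bound the bias, and leave its removal open. Their bound does not shrink with $J$, so it can far exceed the gradient when success is rare.

**Core challenges.** First, *what should the weights be?* The ideal weight of a trajectory is the reciprocal of the factor by which the search oversamples it. This factor averages over all the trees that the search might have grown, and can be exponentially large. Second, *how can the benefit of search be kept?* Using only the first rollout is unbiased, so a useful result must also control variance. Third, *can every search be corrected?*

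**Our solution.** We use the search to plan a second tree. Before drawing the children of a node, we resume paused copies of the search along that node's history and count how often they branch there. We call this a *rehearsal*. The count fixes the number of children in advance, so the second tree is prefix-measurable. The danger is that rehearsals underestimate the search's interest in a rare path. We prevent this by adding a few freshly launched searches at every node. For a local search, a fresh copy dominates every paused copy, and this yields an exact bound on the reciprocal of the estimate.

The paper makes four contributions. **(1) Exact removal of search bias.** Every local search has an unbiased counterpart of polynomial cost whose variance is at most the search's information bound (Theorem 1). **(2) Comparison with all estimators.** No unbiased estimator on the original trees has lower variance, and biased ones gain at most a constant factor in two-point risk (Theorem 2). **(3) Reweighting is insufficient.** No function of polynomially many OPTS trees has these guarantees (Theorem 3). **(4) Locality cannot be dropped** (Theorem 4).

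## 2 Related Work

**Tree-structured policy gradients.** The closest work is [1], whose tree model and weights we use. SIPO [2] adjusts the values of selected branches using an approximate Gaussian rank model. Branching Policy Optimization [3] and EPIG-Tree [4] design particular branching rules for gradient estimation. None of these gives an exact correction for a general hindsight search.

**Splitting and sampling.** Splitting with compensating weights goes back to Kahn and Harris [5]. Adaptive multilevel splitting is unbiased despite branching in hindsight [6], but it is a specific scheme organized by a given level function. Verifier-guided backtracking has sampling guarantees under accuracy assumptions on the verifier [7]. Our reduction is in the spirit of the equivalence of sampling and counting for self-reducible problems [8], and of estimating a sampler's density by auxiliary inference [9]. Azarmehr et al. study rewinding for state identification [10] and for reaching a target [11].

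**Borrowed tools.** The rehearsal population is a particle filter [12], analyzed along a spine [13]. Lemma 2 is a weighted form of the familiar bound on $\mathbb E[1/(X+1)]$ for binomial $X$ [14]. Theorem 2 uses the sequential Cramér–Rao argument [15] and Le Cam's two-point method. Theorem 3 matches moments on the squares, as in the dual polynomial for OR [16], and its exponent $1/3$ also appears in population recovery [17].

The new ingredients are the locality condition and its use to stabilize the filter. Together they give a variance guarantee with no assumption on the critic or the dynamics.

## 3 Rehearsed Tree Search

**Trajectories and statistics.** A trajectory is $\tau=(x_1,\dots,x_H)$, where a step $x_t$ records an action, a reward and the next state. A random initial state counts as a step. Write $h_t=(x_1,\dots,x_t)$. The policy and the environment together define a kernel $P(\cdot\mid h_{t-1})$, and $P$ also denotes the law of $\tau$. Steps lie in a standard Borel space, and all rules are measurable. We use $P$ only by sampling from visited histories.

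A *statistic* is a bounded function $f(\tau)\in\mathbb R^d$. Put
$$M_tf=\mathbb E_P[f\mid h_t],\qquad \Delta_tf=M_tf-M_{t-1}f .$$
In a tree whose leaves have depth $H$, let $h_v$ be the history of node $v$. Let $W(v)$ be the product of $1/(\text{number of children})$ over the strict ancestors of $v$. The branch-weighted estimate is
$$\widehat Z(f)=\sum_{\text{leaves }v}W(v)f(h_v).\tag{1}$$
For the return $R$, let $J=\mathbb E_PR$. The statistic $f=R\sum_t\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ has mean $\nabla J$. If $f$ is the chain-GAE gradient, then (1) is the tree policy gradient of [1] with mean-backup TreeGAE [1, proof of Proposition 2].

**Searches.** A *search* $S$ is a program that can be launched at any history. It grows a tree by *requests*: it names an existing nonterminal node $v$ and receives a new child drawn from $P(\cdot\mid h_v)$. Every node carries an independent random seed, and the program is otherwise deterministic. Any critic is part of the program. The search has *budget* $B$ if it always halts with at most $B$ leaves, all at depth $H$. A run therefore costs at most $B$ rollouts.

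All proofs are in Appendices A–D.

### 3.1 Locality: Which Searches Can Be Corrected?

Imagine that every nonterminal node has an infinite sequence of children, drawn in advance, and that the $j$-th request at a node reveals its $j$-th child. Let $S(u)$ consist of $u$ and the nodes revealed when $S$ is launched at $u$.

**Definition.** The search $S$ is *local* if, for every assignment of steps and seeds,
$$v\in S(u)\quad\Longrightarrow\quad S(u)\cap\{\text{descendants of }v\}\subseteq S(v).\tag{2}$$

In words, whatever the search explores below $v$, it would also explore if it were launched at $v$ with its full budget. A local search may use outcomes in hindsight, compare branches, and abandon or revisit them.

**Proposition 1.** OPTS is local for every fixed critic and baseline, both backup rules, and all $\gamma,\lambda,\xi,S_{\max}$, with ties broken by order of creation. So is best-first search with priorities that depend on a node's history and subtree. So is UCT [18] with sampled children and no sharing of statistics between branches.

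### 3.2 Rehearsal: How Can Hindsight Be Used in Advance?

A *level-$t$ snapshot* is a run paused at a request whose answer will be a node of depth $t$. The *rehearsal* $\mathrm{Reh}(o,x)$ of a snapshot $o$ does three things:

- It answers the pending request with step $x$ and a fresh seed, creating a node $v$.
- It finishes the run with fresh samples.
- It returns the snapshots taken at the requests for children of $v$.

For $t<H$, a rehearsal returns between $1$ and $B$ snapshots.

The *fresh snapshot* $o^*(h)$ is the program that is about to request one child of $h$ and then launch $S$ at that child. At level $0$, the snapshot $o_0$ is about to create the root, by an empty step $x_0$, and launch $S$ there.

**Visit intensity.** For a fixed $\tau$ and a level-$s$ snapshot $o$ paused at $h_{s-1}$, define
$$\varphi_{t,t}=1,\qquad \varphi_{s,t}(o;\tau)=\mathbb E\sum_{o'\in \mathrm{Reh}(o,x_s)}\varphi_{s+1,t}(o';\tau)\quad(s<t),\tag{3}$$
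and let $n_t=\varphi_{0,t}(o_0;\tau)$. Then $1\le\varphi_{s,t}\le B^{t-s}$, and $n_t$ depends only on $h_{t-1}$. Lemma 1 shows that $n_t$ is the factor by which $S$ oversamples the history $h_t$. The *information bound* of $S$ is
$$V_S(f)=\sum_{t=1}^H\mathbb E_P\!\left[\frac{\|\Delta_tf\|^2}{n_t}\right].\tag{4}$$

**Algorithm 1 (Rehearsed Tree Search).** Fix an integer $N\ge1$. Start at the root with the list $\Lambda_0=(o_0)$ and $\hat n_0=D_0=1$. At a node of depth $t<H$ with history $h_t$:

1. Draw $o_1,\dots,o_N$ independently and uniformly from $\Lambda_t$. Independently compute $O_i=\mathrm{Reh}(o_i,x_t)$.
2. Let $\Lambda_{t+1}$ be the concatenation of $O_1,\dots,O_N$ and $B$ copies of $o^*(h_t)$.
3. Set $\hat n_{t+1}=\hat n_t|\Lambda_{t+1}|/N$ and $D_{t+1}=2^{\lceil\log_2\hat n_{t+1}\rceil}$.
4. Draw $D_{t+1}/D_t$ independent children from $P(\cdot\mid h_t)$. Recurse on each, passing down $(\Lambda_{t+1},\hat n_{t+1},D_{t+1})$.

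Only the root and the nodes drawn in step 4 belong to the output, which we call the *rehearsed tree*. Since $\hat n_t\le\hat n_{t+1}\le2B\hat n_t$, the number of children is a bounded positive integer. A node of depth $t$ has weight $W=1/D_t$.

### 3.3 Guarantees: What Is Kept, and at What Cost?

**Theorem 1 (Exact Removal of Search Bias).** Let $S$ have budget $B$. For every $P$ and every statistic $f$, the rehearsed tree has the following properties.

1. $\mathbb E\widehat Z(f)=\mathbb E_Pf$.
2. If $S$ is local, then $\mathbb E\|\widehat Z(f)-\mathbb E_Pf\|^2\le V_S(f)$.
3. If $N=2B^2H$, then in expectation the tree has at most $4B$ leaves and the rehearsals use at most $8B^4H^2$ rollouts.

The tree does not depend on $f$, and the learner keeps the uniform weights of [1]. With $\lambda=1$, the gradient is exactly unbiased for any critic. With $\lambda<1$, only the ordinary bias of chain GAE remains.

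Part 2 holds for every $N\ge1$. It follows from the inequality
$$\mathbb E[1/\hat n_t\mid\tau]\le1/n_t\quad\text{for $P$-almost every }\tau,\tag{5}$$
which has no error term and so applies even to exponentially rare trajectories.

To see that $V_S$ is the right benchmark, let $\mathcal N(P)$ be the set of trajectory laws $P'$ with $\frac12\le dP'/dP\le\frac32$. Let $\widehat Z_k$ be the average of (1) over $k$ independent rehearsed trees.

**Theorem 2 (Comparison with All Estimators).** Fix $S$, $P$ and $f$. Let $T$ range over all estimators computed from $k$ independent runs of $S$.

1. If $T$ is unbiased for $\mathbb E_{P'}f$ under every $P'\in\mathcal N(P)$, then $\mathbb E_P\|T-\mathbb E_Pf\|^2\ge V_S(f)/k$.
2. If $S$ is local and $f$ is scalar, there is $P'\in\mathcal N(P)$ such that
$$\mathbb E_P|\widehat Z_k(f)-\mathbb E_Pf|\le13\,\inf_T\max_{Q\in\{P,P'\}}\mathbb E_Q|T-\mathbb E_Qf|.$$

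In part 2 the competitor may be biased and may know that the law is $P$ or $P'$. In both parts $P'$ may change the action probabilities. This matches the setting of branch aggregation, whose weights do not use the values of $P$. Estimators that exploit known action probabilities, for example by enumeration, are outside this comparison.

**From coverage to gradients.** Suppose $R\in[0,1]$ and $J>0$. Define the *coverage coefficient*
$$\mathcal C=J^{-2}\,\mathbb E_P[R^2/n_H].$$
If the search produces each trajectory at least $1/C$ times as often as one draw from the reward-weighted law $RP/J$ would, then $n_H\ge R/(CJ)$ and $\mathcal C\le C$. For $B$ independent rollouts and binary rewards, $\mathcal C=1/(BJ)$.

**Corollary 1.** Let $S$ be local, let $\|\sum_t\nabla_\theta\log\pi_\theta(a_t\mid s_t)\|\le G$, and let $0<\varepsilon\le1$. Then $k=\lceil\mathcal CBH/\varepsilon^2\rceil$ rehearsed trees, costing $O(\mathcal CB^5H^3/\varepsilon^2)$ expected rollouts, give unbiased estimates $\hat g$ and $\hat J$ with
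$$\mathbb E\|\hat g-\nabla J\|^2\le\varepsilon^2G^2J^2,\qquad \mathbb E(\hat J-J)^2\le\varepsilon^2J^2 .$$
A leaf of these trees chosen with probability proportional to $WR$ has law within $\varepsilon$ of $RP/J$ in total variation.

The error is proportional to $J$, while the cost has no dependence on $J$ beyond $\mathcal C$.

## 4 Separations

### 4.1 Uncorrected Weights and the Cost of Estimation

**Setup.** In a *lock*, each of $H$ steps is correct with probability $1/2$, and $R=1$ exactly when all are correct. Thus $J=2^{-H}$. We run OPTS with $\gamma=1$, $\lambda=\xi=0$ and baseline $0$. The critic is zero after an error. On nonterminal error-free histories it lies in $(0,1)$ and strictly increases with depth, as the exact value does.

**Proposition 2.** With $S_{\max}=2H$, OPTS has $\mathcal C\le2$, but its own tree has $\mathbb E\widehat Z(R)\ge\frac12(2\ln2)^HJ$. Every search with budget $B'$ has $V_S(R)\ge H^2J^2/(2B')$.

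Uncorrected weights are therefore wrong by an exponential factor. Also, $O(H)$ rollouts find the success, whereas Theorem 2 shows that unbiased estimation with constant relative variance needs $\Omega(H^2)$. Some polynomial overhead in Corollary 1 is unavoidable.

### 4.2 Reweighting the Search's Own Trees

**Setup.** The policy chooses between two collections of locks with hidden difficulties. The estimator knows the policy, the critic and the family of environments. It sees independent OPTS trees and may process them in any way.

**Theorem 3 (Reweighting Is Insufficient).** For every integer $m\ge1$ there is a family of MDPs with $H=350m^3+1$ and a one-parameter policy with $G=\frac12$. In each of them, $|\nabla J|\ge J/4$, and OPTS has $B\le6H$ and $\mathcal C\le4\sqrt m$. Any estimator that finds the sign of $\nabla J$ with probability at least $2/3$ throughout the family needs more than $2^m/4$ OPTS trees.

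By Corollary 1, rehearsing the same search finds the sign with $\mathrm{poly}(H)$ rollouts.

### 4.3 Searches That Are Not Local

**Setup.** At each depth, beam search of width three draws $\lceil\log_2(8H)\rceil$ children of every beam node. It keeps the three distinct histories with the highest critic values, breaking ties by order of creation. Each discarded node is completed by one rollout, which is ignored. Thus $B=O(H\log H)$.

**Theorem 4 (Locality Cannot Be Dropped).** For every integer $m\ge1$ there is a family of MDPs with $H=6m+8$, a common fixed critic, and a one-parameter policy with $G=\frac12$. In each of them, $|\nabla J|=J/6$ and beam search has $\mathcal C\le8/3$. Any algorithm that finds the sign of $\nabla J$ with probability at least $2/3$ throughout the family needs at least $2^m/6$ rollouts. This holds even if it may reset to any visited state and choose its actions freely.

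By Chebyshev's and Markov's inequalities, the guarantee of Corollary 1 would give the sign within polynomially many rollouts. No procedure can therefore provide it for beam search. In the construction, one branch steers another by occupying slots in the beam, which (2) forbids.

> **Takeaway.** For local searches, coverage can always be converted into unbiased, accurate gradients at polynomial cost. The conversion needs additional samples, and it does not extend to all searches.

## 5 Conclusion

For OPTS and every other local search, the trade-off between coverage and bias disappears once polynomially many auxiliary rollouts are allowed. This holds under stochastic dynamics and with an arbitrary fixed critic.

The result is not a comparison at matched budgets. Its overhead is large, and it pays off when search oversamples important trajectories by a still larger factor, as in rare-event problems. We do not claim that the exponents in $B^4H^2$ are optimal, and we report no experiments. The theorems concern gradient estimation at a fixed policy and do not analyze clipping or advantage normalization. Determining the smallest possible overhead remains open.

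## A Local Searches

### A.1 Proof of Proposition 1

**Part I: A sufficient condition.** Each listed search draws one rollout from its launch node. Then, up to a fixed number of times, it either stops or draws a rollout from a node $\sigma(\mathcal T)$ of the current tree $\mathcal T$. Let $\mathcal T_v$ be the subtree at $v$. Suppose that
$$\sigma(\mathcal T)\in\mathcal T_v\quad\Longrightarrow\quad\sigma(\mathcal T_v)=\sigma(\mathcal T).\tag{A.1}$$
Compare the runs launched at $u$ and at $v\in S(u)$. Once the rollout that creates $v$ ends, $\mathcal T_v$ is the chain of first children below $v$. This is also the initial tree of the second run. By (A.1) and induction, the $j$-th expansion of the first run inside $\mathcal T_v$ is the $j$-th expansion of the second run. The second run has enough budget to make it, which proves (2).

**Part II: The three searches.** OPTS follows children of largest backed-up advantage to form a greedy path. It selects the node on this path with the largest length-penalized performance-difference score, provided that score exceeds the baseline. Both the greedy child and the score of a node depend only on its history and subtree. If the selected node lies in $\mathcal T_v$, the greedy path passes through $v$ and continues as the greedy path of $\mathcal T_v$. The node is still the first maximizer on this shorter path, and its score still exceeds the baseline. Hence (A.1) holds.

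In best-first search, a maximizer over $\mathcal T$ that lies in $\mathcal T_v$ is a maximizer over $\mathcal T_v$. In UCT, each node uses its own subtree to decide whether to branch or to pass control to a child. A descent that reaches $v$ therefore continues as a descent from $v$.

For batched OPTS, let the first step draw the initial state. Run the batched algorithm when launched at the root, and the single-tree algorithm elsewhere. Batching only delays or truncates each tree's expansions, so (2) still holds. $\square$

### A.2 Occupation and Domination

**Lemma 1.** Let $o$ be a level-$s$ snapshot paused at $h_{s-1}$, and let $s\le t\le H$. Finish the run with fresh samples, and let $v$ be the requested node. For every nonnegative function $F$,
$$\mathbb E\sum_{w\in\mathcal T_v,\ \mathrm{depth}(w)=t}F(h_w)=\mathbb E_P[\varphi_{s,t}(o;\tau)F(h_t)\mid h_{s-1}].\tag{A.2}$$
In particular, $\mathbb E_P[\varphi_{s,H}(o;\tau)\mid h_{s-1}]\le B$, and a run from the root satisfies
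$$\mathbb E\sum_{\mathrm{depth}(w)=t}F(h_w)=\mathbb E_P[n_tF(h_t)].\tag{A.3}$$
If $S$ is local and $s\ge1$, then for $P(\cdot\mid h_{s-1})$-almost every $\tau$,
$$\varphi_{s,t}(o;\tau)\le\varphi_{s,t}(o^*(h_{s-1});\tau).\tag{A.4}$$

**Proof. Part I: Occupation.** We use backward induction on $s$.

*Base case.* For $s=t$, the step of $v$ has law $P(\cdot\mid h_{t-1})$, which is (A.2).

*Induction step.* Condition on the step $x_s$ of $v$. The rest of the run is then exactly $\mathrm{Reh}(o,x_s)$. Every depth-$t$ node of $\mathcal T_v$ lies in the subtree of one child of $v$. The request for the $j$-th child, if it occurs, occurs at a stopping time, and all answers from then on are fresh. If $o'$ is the snapshot at this request, the induction hypothesis gives that child's contribution the conditional mean $\mathbb E_P[\varphi_{s+1,t}(o';\tau)F(h_t)\mid h_s]$. Sum over $j\le B$, apply (3), and average over $x_s$.

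Taking $t=H$ and $F=1$ gives the bound by $B$. Taking $o=o_0$ gives (A.3).

**Part II: Domination.** At a snapshot, the requested node and everything below it are unrevealed. We may therefore finish $o$ and $o^*(h_{s-1})$ on the same infinite tree at $v$. The second run reveals $S(v)$. By (2), the first run reveals only a subset of $S(v)$ in that subtree. So the left side of (A.2) is at least as large for $o^*$ as for $o$, for every $F\ge0$. This gives (A.4). $\square$

## B Analysis of Rehearsed Tree Search

**Lemma 2.** If $Y_1,\dots,Y_N$ are independent and take values in $(0,b]$, then
$$\mathbb E\frac1{b+\sum_iY_i}\le\frac1{\sum_i\mathbb EY_i}.$$

**Proof.** Let $Y=\sum_iY_i$. Since $Y_i$ is independent of $Y-Y_i$, and $b+Y\ge b+Y-Y_i\ge Y$,
$$\sum_i\mathbb EY_i\cdot\mathbb E\frac1{b+Y}\le\sum_i\mathbb E\frac{Y_i}{b+Y-Y_i}\le\sum_i\mathbb E\frac{Y_i}{Y}=1.\qquad\square$$

### B.1 Proof of Theorem 1

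**Part I: The spine.** Walk down the rehearsed tree, choosing a uniformly random child at every node. Given the tree, the walk visits a depth-$t$ node $v$ with probability $1/D_t(v)$. Hence, for any nonnegative quantity $\Phi(v)$ attached to nodes,
$$\mathbb E\sum_{\mathrm{depth}(v)=t}\Phi(v)=\mathbb E[D_t\,\Phi(v_t)],\tag{B.1}$$
where $v_t$ is the walk's node at depth $t$.

Given all earlier steps and rehearsals on the walk, its next step has law $P(\cdot\mid h_t)$. We can therefore generate the walk by first drawing $\tau\sim P$ and then running steps 1–3 along $\tau$ with independent randomness. In particular, given $h_s$, the rehearsals at depths up to $s$ are independent of $x_{s+1},\dots,x_H$.

**Part II: Mean and variance.** The weights of a node's children sum to the weight of that node. Telescoping $f-\mathbb E_Pf=\sum_t\Delta_tf$ along every leaf gives
$$\widehat Z(f)-\mathbb E_Pf=\sum_{t=1}^H\ \sum_{\mathrm{depth}(v)=t}\frac{\Delta_tf(h_v)}{D_t(v)}.$$
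Build the tree level by level. Condition on all nodes and rehearsals at depths less than $t$. The number of depth-$t$ terms and their denominators are then fixed, and the terms are independent with mean zero. This proves assertion 1. With (B.1), it also gives
$$\mathbb E\|\widehat Z(f)-\mathbb E_Pf\|^2=\sum_{t=1}^H\mathbb E\frac{\|\Delta_tf\|^2}{D_t}\le\sum_{t=1}^H\mathbb E\frac{\|\Delta_tf\|^2}{\hat n_t},\tag{B.2}$$
where the last two expectations are along the walk.

**Part III: The reciprocal bound.** Fix $t$. For $0\le s\le t$, define along the walk
$$X_s=\frac{\hat n_s}{|\Lambda_s|}\sum_{o\in\Lambda_s}\varphi_{s,t}(o;\tau).$$
Then $X_0=n_t$, $X_t=\hat n_t$, and $X_s\ge\hat n_s$. For $s<t$, steps 2 and 3 give
$$X_{s+1}=\frac{\hat n_s}{N}\Big(b+\sum_{i=1}^NY_i\Big),\tag{B.3}$$
where
$$Y_i=\sum_{o\in O_i}\varphi_{s+1,t}(o;\tau),\qquad b=B\,\varphi_{s+1,t}(o^*(h_s);\tau).$$
Let $\mathcal G_s$ be generated by $\tau$ and the walk's rehearsals at depths less than $s$. Given $\mathcal G_s$, the values $\hat n_s$, $X_s$ and $b$ are fixed. By (3), the $Y_i$ are independent, each with mean $X_s/\hat n_s$.

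Now let $S$ be local. Given $h_s$, the snapshots in $O_i$ are independent of the future of $\tau$. By Fubini's theorem, (A.4) holds almost surely for all of them. Since $1\le|O_i|\le B$, we get $0<Y_i\le b$. Lemma 2 now yields
$$\mathbb E\Big[\frac1{X_{s+1}}\,\Big|\,\mathcal G_s\Big]\le\frac N{\hat n_s}\cdot\frac{\hat n_s}{NX_s}=\frac1{X_s}.$$
Iterating over $s$ proves (5). Since $\Delta_tf$ is a function of $\tau$, substituting (5) in (B.2) proves assertion 2.

**Part IV: Cost.** Take $t=H$ in (B.3). Then $\mathbb EX_{s+1}=\mathbb EX_s+\mathbb E[\hat n_sb]/N$. Given $h_s$, the variables $\hat n_s$ and $b$ are independent, and Lemma 1 gives $\mathbb E[b\mid h_s]\le B^2$. Using $\hat n_s\le X_s$,
$$\mathbb EX_{s+1}\le(1+B^2/N)\,\mathbb EX_s .$$
Lemma 1 also gives $\mathbb EX_0\le B$. By (B.1), for $N=2B^2H$ the expected number of leaves is
$$\mathbb ED_H\le2\,\mathbb E\hat n_H\le2B(1+B^2/N)^H\le2\sqrt e\,B<4B.$$
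There are at most $H$ nonterminal nodes per leaf. Each performs $N$ rehearsals of at most $B$ rollouts. The expected total is at most $4B\cdot H\cdot N\cdot B=8B^4H^2$. $\square$

### B.2 Proof of Corollary 1

A node in a run of $S$ has at most $B$ leaves in its subtree. By (A.3), $\mathbb E_P[n_HF(h_t)]\le B\,\mathbb E_P[n_tF(h_t)]$ for all $F\ge0$. Hence $\mathbb E_P[n_H\mid h_t]\le Bn_t$. Cauchy–Schwarz gives
$$\|M_tf\|^2\le Bn_t\,\mathbb E_P\big[\|f\|^2/n_H\mid h_t\big].$$
Since $n_t$ depends only on $h_{t-1}$, we have $\mathbb E_P[\|\Delta_tf\|^2/n_t]\le\mathbb E_P[\|M_tf\|^2/n_t]$. Summing over $t$,
$$V_S(f)\le BH\,\mathbb E_P\big[\|f\|^2/n_H\big].$$
Apply Theorem 1 to $R$ and to $R\sum_t\nabla_\theta\log\pi_\theta$ to obtain both error bounds. Cauchy–Schwarz also gives $\mathcal C\ge1/B$, so rounding $k$ up changes the cost by at most a factor of two.

For an event $E$, let $q\in[0,1]$ be the probability, given the trees, that the chosen leaf lies in $E$. If $\hat J=0$, choose any leaf. Then $\widehat Z_k(R\mathbf 1_E)=q\hat J$, so
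$$\big|\mathbb Eq-\mathbb E_P[R\mathbf 1_E]/J\big|=\big|\mathbb E[q(1-\hat J/J)]\big|\le\varepsilon.\qquad\square$$

## C Comparison with Other Estimators

**Proof of Theorem 2.** Put $\bar n_t=kn_t$ and $\bar V=V_S/k$. For a scalar statistic $u$, define
$$I(u)=\sum_t\mathbb E_P[\bar n_t(\Delta_tu)^2].$$
Suppose $\mathbb E_Pu=0$ and $|\eta u|\le\frac12$, and let $P_\eta=(1+\eta u)P\in\mathcal N(P)$. Its step kernel has density $L_t/L_{t-1}$ with respect to that of $P$, where $L_t=1+\eta M_tu$. The likelihood ratio of the $k$ runs is the product of these densities over their at most $kBH$ non-root nodes.

**Part I: Unbiased estimators.** By summing over coordinates, we may take $f$ scalar. We may also assume that $T$ has finite variance. The derivative of the likelihood ratio is uniformly bounded near $\eta=0$. At $\eta=0$ it equals
$$U=\sum_v\Delta_{\mathrm{depth}(v)}u(h_v).$$
In the order of the requests, these terms are martingale differences. So $\mathbb EU=0$, and $\mathbb EU^2=I(u)$ by (A.3). Differentiating $\mathbb E_{P_\eta}T=\mathbb E_{P_\eta}f$ gives
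$$\mathbb E_P[uf]=\mathbb E[(T-\mathbb E_Pf)U]\le\sqrt{\operatorname{Var}(T)\,I(u)}.$$
Choose $u=\sum_t\Delta_tf/\bar n_t$. Since $\bar n_t$ depends only on $h_{t-1}$, we have $\Delta_tu=\Delta_tf/\bar n_t$. Then $\mathbb E_P[uf]=I(u)=\bar V(f)$, so $\operatorname{Var}(T)\ge\bar V(f)$.

**Part II: An alternative built from the error.** Let
$$e=\mathbb E|\widehat Z_k(f)-\mathbb E_Pf|,\qquad \zeta=\operatorname{sign}(\widehat Z_k(f)-\mathbb E_Pf).$$
Consider the linear functional $\ell(g)=\mathbb E[\zeta(\widehat Z_k(g)-\mathbb E_Pg)]$ on scalar statistics. The weights are nonnegative and unbiased, so $|\ell(g)|\le2\mathbb E_P|g|$. Hence $\ell(g)=\mathbb E_P[ug]$ for some $u$ with $|u|\le2$. The leaf weights sum to one, so $\mathbb E_Pu=\ell(1)=0$. Also $\mathbb E_P[uf]=e$.

Theorem 1 gives $\ell(g)\le\sqrt{\bar V(g)}$ for every $g$. For $g=\sum_t\bar n_t\Delta_tu$, both $\ell(g)$ and $\bar V(g)$ equal $I(u)$. Therefore $I(u)\le1$.

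**Part III: The two-point bound.** Take $P'=P_{1/4}$. The two means of $f$ differ by $e/4$. Write $z=L_t/L_{t-1}-1$, which has conditional mean zero under $P$. Since every $L_t\ge\frac12$,
$$z-\log(1+z)\le\frac{z^2}{1+z}=\frac{(L_t-L_{t-1})^2}{L_tL_{t-1}}\le\frac{(\Delta_tu)^2}4 .$$
Sum over nodes and use (A.3). The Kullback–Leibler divergence between the runs under $P$ and under $P'$ is at most $I(u)/4\le1/4$. By Pinsker's inequality, their total variation distance is less than $0.36$. The two risks of any $T$ therefore sum to at least $0.64\cdot e/4$, and the larger is at least $e/13$. $\square$

## D Proofs of the Separations

In the lock setting of Section 4.1, the OPTS score of a node telescopes to its critic value minus the reward of the greedy path. The greedy path takes a correct child whenever one exists. So OPTS rebranches at the deepest error-free node until it succeeds or exhausts its budget. It succeeds exactly when at most $S_{\max}$ failures precede the last correct step.

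### D.1 Proof of Proposition 2

**Part I: OPTS.** Without a cap, the numbers $c_1,\dots,c_H$ of children of the error-free nodes are independent, with $\Pr(c_t=j)=2^{-j}$. By Markov's inequality, $\sum_t(c_t-1)\le2H$ with probability at least $1/2$. By (A.3), $n_H\ge1/(2J)$ on the successful trajectory, so $\mathcal C\le2$.

The successful leaf has weight $\prod_t1/c_t$, and $\mathbb E[1/c_t]=\ln2$. Under the law tilted by this weight, each $c_t$ has mean $1/\ln2<2$. The cap is thus again respected with probability at least $1/2$. Hence $\mathbb E\widehat Z(R)\ge\frac12(\ln2)^H$.

**Part II: Arbitrary searches.** Let $a_t$ be the expected number of children drawn at error-free nodes of depth $t-1$. By (A.3), $a_t=2^{-(t-1)}n_t$ at that history. There $|\Delta_tR|=2^{t-1}J$, and elsewhere $\Delta_tR=0$. So $V_S(R)=J^2\sum_t1/a_t$.

Incorrect children of error-free nodes have disjoint subtrees, each containing a leaf. Hence $\sum_ta_t/2\le B'$. Cauchy–Schwarz gives $\sum_t1/a_t\ge H^2/(2B')$. $\square$

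### D.2 Proof of Theorem 3

**Part I: Construction.** Let $K=350m^3$. At step 1, the policy chooses $a\in\{0,1\}$ with $\Pr(a=1)=1/(1+e^{-\theta})$, evaluated at $\theta=0$. The environment draws a visible label $\ell$ uniformly from a set of size $2^{4m}$. Each of the next $K$ steps is correct with probability
$$q=\frac{1-\delta}2,\qquad\delta=\frac{2j^2}K,\qquad j=j(a,\ell)\in\{-m,\dots,m\}.$$
An error is absorbing, and $R=1$ exactly when there is none. The table $j(\cdot,\cdot)$ is unknown.

Put $\beta_j=\binom{2m}{m+j}2^{1-2m}$. These numbers sum to one over even $j$, and also over odd $j$. For one action, called *good*, a fraction $\beta_j$ of the labels has index $j$, for each even $j$. For the *bad* action the same holds with odd $j$.

The critic is $(t+1)/(H+1)$ at error-free histories of depth $t<H$, and zero elsewhere. OPTS has $S_{\max}=6K$ and the other settings of Section 4.1. It never rebranches at the root.

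**Part II: Gradient and coverage.** The success probabilities of the two actions satisfy
$$J_{\rm good}\ge\beta_02^{-K},\qquad J_{\rm bad}\le\beta_02^{-K}\sum_{j\text{ odd}}e^{-2j^2}\le\tfrac13\beta_02^{-K}.$$
We have $J=(J_{\rm good}+J_{\rm bad})/2$ and $|\nabla J|=(J_{\rm good}-J_{\rm bad})/4$. So $|\nabla J|\ge J/4$, and the sign of $\nabla J$ identifies the good action.

Since $q\ge1/4$, the expected number of failures before $K$ correct steps is at most $3K$. Given $(a,\ell)$, OPTS therefore succeeds with probability at least $1/2$. So $n_H\ge q^{-K}/2$ on successes, and
$$\mathbb E_P[R^2/n_H]\le2\,\mathbb E q^{2K}\le2^{1-K}J .$$
Using $J\ge\beta_02^{-K-1}$ and $\binom{2m}m\ge4^m/(2\sqrt m)$ gives $\mathcal C\le4/\beta_0\le4\sqrt m$.

**Part III: Removing the labels.** Choose the good action uniformly. Given it, let $j(a,\ell)=\psi_a(\rho(\ell))$, where the $\psi_a$ are fixed tables with the required proportions and $\rho$ is a uniformly random permutation of the labels.

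For $k$ trees, compare the pairs $(\ell_i,\rho(\ell_i))$ with independent uniform pairs. Conditioned on having no repetition in either coordinate, the two laws agree. Their total variation distance is therefore at most $k^22^{-4m}$. Up to this error under each hypothesis, we may assume that every tree draws $j$ afresh given $a$, independently of its label.

**Part IV: Moment matching.** A tree contains at most $K$ correct steps and $6K+1$ failures. It is thus determined by $a$, $\ell$, the seeds, and $8K$ independent trials with success probability $q$. Encode these trials by $y_i=+1$ for failure and $y_i=-1$ otherwise. Relative to the uniform law, their density is
$$\prod_i(1+\delta y_i)=\sum_{A\subseteq\{1,\dots,8K\}}\delta^{|A|}\prod_{i\in A}y_i .$$
For $r<m$ we have $\sum_j(-1)^j\binom{2m}{m+j}j^{2r}=0$, since this is a $2m$-th finite difference of a polynomial of degree less than $2m$. So the even and odd laws of $j$ give the same value of $\mathbb E\delta^r$. For $r\ge m$, the two values differ by at most $(2m^2/K)^r$.

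By Parseval's identity, the squared $L^2$ distance between the two mixture densities is at most
$$\sum_{r\ge m}\binom{8K}r\Big(\frac{2m^2}K\Big)^{2r}\le\sum_{r\ge m}\Big(\frac{32e\,m^3}K\Big)^r\le\frac43\,4^{-m}.$$
Their total variation distance is at most $2^{-m}$. The two hypotheses therefore give laws of $k$ trees at distance at most $k2^{-m}+2k^22^{-4m}$. For $k\le2^m/4$ this is less than $1/3$. The average success probability of any estimator is then less than $2/3$. $\square$

### D.3 Proof of Theorem 4

**Part I: Construction.** Let $L=3m+3$ and $K=4^m$, so that $H=2L+2$. The unknown objects are sets $A_a\subseteq\{a\}\times\{0,1\}^{L-1}$ for $a=0,1$. One has size $K$ and the other has size $2K$. A *key* is drawn by choosing $a$ uniformly and then a uniform element of $A_a$.

A trajectory has one of three visible roles: guide, player or decoy. A newly created decoy has critic value $3$, and all its descendants have critic value $0$.

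- At step 1, a fair coin makes the trajectory a guide or a player. Both have critic value $3$.
- At step 2, a guide receives a key $y$ and has critic value $1$. A player becomes a decoy with probability $1/2$, and otherwise keeps critic value $3$.

Then come rounds $i=1,\dots,L$ of two steps each. During these rounds a guide has critic value $3$.

| | Guide with key $y$ | Player |
|---|---|---|
| First step | If $y_i=0$, becomes a decoy with probability $1/2$. If $y_i=1$, remains a guide. | Chooses a bit $z_i$. Critic value $2-z_i$. |
| Second step | Becomes a decoy with probability $1/2$. | Waits. Critic value $1+z_i$. |

The reward is $1$ exactly for a player with $z\in A_0\cup A_1$. The policy has $\Pr(z_1=1)=1/(1+e^{-\theta})$, evaluated at $\theta=0$, and its other bits are uniform. Each successful trajectory has probability $2^{-L-2}$. Hence
$$J=3K\,2^{-L-2},\qquad\nabla J=(|A_1|-|A_0|)\,2^{-L-3}=\pm J/6 .$$

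**Part II: Coverage.** Suppose that every child mentioned in this paragraph is drawn. After step 2, the beam holds a player, a decoy, and the guide with the first key drawn, $y$. If $y_i=0$, the guide and a new decoy occupy two slots at the first step of round $i$, so only the player with $z_i=0$ survives. If $y_i=1$, both players survive the first step. At the second step only one slot remains for them, and $z_i=1$ takes it. In both cases the round ends with the guide, a decoy, and the player with $z_i=y_i$. Thus the beam finds $z=y$.

Each depth requires at most four specified children, each with probability at least $1/2$ per draw. Given $y$, some required child is missed with probability at most $4H/(8H)=1/2$. Every element of $A_0\cup A_1$ is the first key with probability at least $1/(4K)$. By (A.3), every successful trajectory has
$$n_H\ge\frac{2^{L+2}}{8K}=\frac3{8J},$$
so $\mathcal C\le8/3$.

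**Part III: Indistinguishability.** Any rollout can be simulated with at most one key draw or one membership query to $A_0\cup A_1$. Choose uniformly which set is larger, and then choose both sets uniformly given their sizes. Consider an algorithm making at most $q\le2^m$ such queries. Call a string *seen* if it has been drawn or queried.

Define an ideal experiment as follows. A key draw chooses $a$ uniformly and returns a uniform unseen string starting with $a$. A membership query returns yes exactly for strings already drawn as keys. This experiment does not depend on which set is larger.

In the real experiment, given the past, the unseen members of $A_a$ form a uniformly random subset, of the appropriate size, of the unseen strings starting with $a$. The two experiments can therefore be coupled until a key repeats or an unseen string passes a membership query. At each query, the probability of this is at most
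$$\max\Big\{\frac qK,\ \frac{2K}{2^{L-1}-q}\Big\}\le2^{-m}.$$
The average probability of finding the sign is thus at most $\frac12+q2^{-m}$. Reaching $2/3$ requires $q\ge2^m/6$. $\square$
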